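\documentclass{article}
\usepackage[a4paper,total={140mm,215mm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}

\title{Short Proofs for High-Dimensional Random Geometric Graphs with i.i.d.\ Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Baker and Dettmann on hard random geometric graphs (RGGs) with a fixed number $n\ge3$ of nodes, i.i.d.\ coordinates, and edge probability tending to $p\in(0,1)$ as the dimension grows. On the torus, if the coordinate law has no atoms or has full support, the limit is the Erd\H{o}s--R\'enyi (ER) ensemble exactly when that law is uniform. This covers every density, and a three-point example shows that the statement fails for arbitrary measures. For the non-uniform laws in this class, and for laws of kurtosis greater than 1 on the cube, the entropy stays below the ER value. The proof needs no Gaussian limit ensemble or covariance matrix. Its tools are Chebyshev's inequality, the one-dimensional central limit theorem, Parseval's identity and a comparison of antipodal arcs.
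\end{abstract}

\section{Introduction}

Among random graphs with a given edge probability, the Erd\H{o}s--R\'enyi (ER) ensemble $G(n,p)$ has the largest Shannon entropy. The entropy that a model loses relative to $G(n,p)$ measures the dependence between its edges. In Gilbert's random geometric graph (RGG) \cite{gilbert}, which joins random points when they are close, this dependence comes from geometry. One would like to know whether it survives in high dimensions.

\medskip\noindent
Devroye et al.\ \cite{devroye} showed that it disappears for uniform points on the sphere, and Friedrich et al.\ \cite{friedrich} did the same for the torus; see \cite{baguley} for quantitative results with growing $n$. Erba et al.\ \cite{erba} found that it persists on the cube. Baker and Dettmann \cite[Sections 4.3 and 4.4]{BD} treated i.i.d.\ coordinates with a general law $\pi$. Their main result is that the torus has an ER limit if and only if $\pi$ is uniform, while the cube falls short of the maximum entropy whenever $\pi$ has kurtosis greater than 1.

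\medskip\noindent
Their proof, the only one we know of for non-uniform laws on the torus, passes to a Gaussian vector of distances by the multivariate central limit theorem (CLT). It uses the fact that thresholded Gaussians are independent only if they are uncorrelated. The correlations vanish when the mean squared distance $F(x)$ from $x$ to a $\pi$-random point is constant for $\pi$-almost every $x$, and this equation is then solved by computing Fourier series. The last step requires $F$ to be constant on the whole circle, so it leaves a gap when $\pi$ vanishes on an arc.

\medskip\noindent
We keep the function $F$ from \cite{BD} and replace the arguments around it. For fixed $n\ge3$ and $0<p<1$, the proof consists of
\begin{enumerate}
\item Obtaining the ER limit for uniform nodes on the torus from the symmetry of a ball, with an explicit error in every dimension,
\item Deducing from Chebyshev's inequality and the one-dimensional CLT that an ER limit makes $F$ constant $\pi$-almost surely, in either geometry,
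\item Showing, by comparing an arc with its antipode, that on the circle this forces $\pi$ to be uniform if $\pi$ has no atoms or has full support.
\end{enumerate}
The third step closes the gap, and the result for the cube follows at once from the second. In \cite{BD}, $\pi$ is introduced as a measure, but the torus theorem is argued for a density $\pi(x)\,dx$. We cover all densities. For arbitrary measures that theorem is false (Remark \ref{rem:atoms}). We do not revisit the low-dimensional calculations, the stationary point of the entropy or the Edgeworth expansion of \cite{BD}.

\medskip\noindent
Several ingredients are borrowed. The first step combines the eigenvalue multiplicity argument of Sarnak and Xue \cite{sarnak} and Gowers \cite{gowers} with the usual proof of the counting lemma \cite{lovasz}. Bangachev and Bresler \cite{BB} have derived ER limits from small Fourier coefficients on the Boolean cube. The second step starts from the probability of a two-edge path, a statistic used for Gaussian points in \cite[Appendix E]{mao}. The formula for $F'$ in the third step is known from circular statistics \cite[Proposition 3.1]{charlier}, and the case of full support also follows from \cite[Corollary 3.2]{hotz}. We prove everything that we take from these sources.

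\medskip\noindent
Section \ref{sec:prelim} fixes notation, Section \ref{sec:main} contains the theorems and their proofs, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge3$ is fixed and $N=\binom n2$. The domain is the cube $[0,1]^d$ or the torus $\T^d=(\mathbb R/\mathbb Z)^d$, with distance given by $\rho(x,y)^2=\sum_{k=1}^d\rho(x^k,y^k)^2$. In one coordinate, $\rho(x,y)$ is $|x-y|$ on $[0,1]$ and the distance from $x-y$ to $\mathbb Z$ on $\T$. The nodes $X_1,\dots,X_n$ have independent coordinates $X_i^k$ with a common Borel law $\pi$, which does not depend on $d$. The connection range $r_0=r_0(d)$ is arbitrary.

\begin{definition}
The hard RGG joins $i$ and $j$ when $\rho(X_i,X_j)\le r_0$. We write $\G_d$ for its law on labelled graphs and $\bar p_d$ for the probability of a given edge. The soft RGG with connection function $\varphi:[0,\infty)\to[0,1]$ joins each pair with probability $\varphi(\rho(X_i,X_j)/r_0)$, independently given the nodes.
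\end{definition}

\begin{definition}
A sequence of ensembles converges if the probability of each labelled graph $g$ converges. The entropy of an ensemble is $H=-\sum_g\PP(g)\log_2\PP(g)$.
\end{definition}

The ensembles on $n$ nodes form a compact simplex, on which $H$ is continuous. By subadditivity, an ensemble whose edges all have probability $p$ satisfies $H\le Nh_2(p)$, with equality only for $G(n,p)$. Here $h_2$ is the binary entropy. The overall maximum $H=N$ is attained only by $G(n,\frac12)$.

\begin{definition}
The Fr\'echet function of $\pi$ and its mean are
\[
F(x)=\int\rho(x,y)^2\,\pi(dy),\qquad \mu=\int F\,d\pi .
\]
\end{definition}

We state our results in terms of $\bar p_d$, which includes the scaling used in \cite{BD}. Indeed, $\alpha=\Var\big(\rho(X_1^1,X_2^1)^2\big)$ is positive unless $\pi$ is a point mass, and then the one-dimensional CLT gives
\begin{equation}\label{eq:t}
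\frac{r_0^2-\mu d}{\sqrt d}\to t\in\mathbb R
\quad\Longrightarrow\quad
\bar p_d\to\Phi(t/\sqrt\alpha)\in(0,1),
\end{equation}
where $\Phi$ is the standard normal distribution function.

\section{Limits and Entropy in High Dimensions}\label{sec:main}

Table \ref{tab} lists the cases that we treat.

\begin{table}[ht]
\centering
\begin{tabular}{lllcc}\hline
Geometry & Edges & Coordinate law & ER limit & Theorem\\\hline
$\T^d$ & hard & uniform & yes & \ref{thm:uniform}\\
$\T^d$ & hard & non-uniform; no atoms or full support & no & \ref{thm:torus}, \ref{thm:entropy}\\
either & soft & any & yes & \ref{thm:soft}\\
$[0,1]^d$ & hard & kurtosis greater than 1 & no & \ref{thm:entropy}\\\hline
\end{tabular}
\caption{Limits for fixed $n\ge3$. The hard cases assume $\bar p_d\to p\in(0,1)$. The soft case assumes that $\varphi$ is continuous and that $r_0^2/d$ has a finite positive limit.}
\label{tab}
\end{table}

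\subsection{Hard RGGs on the Torus with Uniform Nodes}

\begin{theorem}\label{thm:uniform}
Let $\pi$ be uniform on $\T$. For all $d$ and $r_0$, and every labelled graph $g$ with $e$ edges, the hard RGG satisfies
\[
\left|\PP(g)-\bar p_d^{\,e}(1-\bar p_d)^{N-e}\right|\le\frac{N}{\sqrt{8d}} .
\]
In particular, if $\bar p_d\to p$ then $\G_d\to G(n,p)$ and $H(\G_d)\to Nh_2(p)$.
\end{theorem}

\begin{proof}
Put $w(x)=\mathbb I\{\rho(x,0)\le r_0\}-\bar p_d$. Then $\hat w(0)=0$, and Parseval's identity gives $\sum_\xi|\hat w(\xi)|^2=\bar p_d(1-\bar p_d)\le\frac14$. Permuting coordinates and changing their signs preserves $w$, and hence $\hat w$. A frequency with $k\ge1$ non-zero entries has at least $2^k\binom dk\ge2d$ images under these maps. So $|\hat w(\xi)|^2\le1/(8d)$ for every $\xi$, and convolution with $w$ has norm at most $(8d)^{-1/2}$ on $L^2(\T^d)$. Thus, for measurable $u,v:\T^d\to[0,1]$ and $i\ne j$,
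\begin{equation}\label{eq:mix}
\big|\E[w(X_i-X_j)u(X_i)v(X_j)]\big|\le(8d)^{-1/2}.
\end{equation}
Now $\PP(g)$ is the expectation of a product of $N$ indicators of edges and non-edges. Replace these by their means one at a time. The replacement for the pair $ij$ changes the expectation by $\pm\E[w(X_i-X_j)R]$, where $R$ is the product of the other factors. Given the nodes other than $X_i$ and $X_j$, this product has the form $u(X_i)v(X_j)$. So \eqref{eq:mix} bounds each of the $N$ changes.
\end{proof}

\subsection{Hard RGGs on the Torus with Non-Uniform Nodes}

\begin{theorem}\label{thm:torus}
Let $n\ge3$ and $0<p<1$, and let $\pi$ be a law on $\T$ that has no atoms or has full support. Then $\G_d\to G(n,p)$ if and only if $\bar p_d\to p$ and $\pi$ is uniform.
\end{theorem}

The conditions on $n$ and $p$ are implicit in \cite{BD} and cannot be dropped. Every ensemble on two nodes is ER, and for any density the extreme values of $r_0$ give $G(n,0)$ and $G(n,1)$. The proof rests on two lemmas. The first holds in both geometries and for every $\pi$.

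\begin{lemma}\label{lem:constant}
If $\G_d\to G(n,p)$ with $0<p<1$ along some sequence of dimensions $d\to\infty$, then $F$ is constant $\pi$-almost surely.
\end{lemma}

\begin{proof}
Let $S=\rho(X_1,X_2)^2$, and condition on the first node:
\[
D=\PP(S\le r_0^2\mid X_1),\qquad M=\E[S\mid X_1]=\sum_{k=1}^dF(X_1^k).
\]
The edge $12$ is present with probability $\E D$, and the edges $12$ and $13$ are both present with probability $\E D^2$. These tend to $p$ and $p^2$, so $D\to p$ in probability.

Given $X_1$, the variable $S$ is a sum of $d$ independent terms in $[0,1]$. It differs from $M$ by at least $|M-r_0^2|$ on one of the events $\{S\le r_0^2\}$ and $\{S>r_0^2\}$. By Chebyshev's inequality,
\[
\min(D,1-D)\,(M-r_0^2)^2\le\Var(S\mid X_1)\le d .
\]
So $\PP(|M-r_0^2|\le C\sqrt d)\to1$, where $C^2=2/\min(p,1-p)$. For an independent copy $M'$ of $M$, it follows that $\PP(|M-M'|\le2C\sqrt d)\to1$. But by the one-dimensional CLT, $(M-M')/\sqrt d$ tends in law to a centred normal variable of variance $2\Var_\pi F$, which is unbounded unless $\Var_\pi F=0$.
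\end{proof}

\begin{lemma}\label{lem:circle}
Let $\pi$ be a law on $\T$ that has no atoms or has full support. If $F$ is constant $\pi$-almost surely, then $\pi$ is uniform.
\end{lemma}

\begin{proof}
We view functions on $\T$ as periodic functions on $\mathbb R$, and intervals as arcs. Let $s(u)\in[-\frac12,\frac12)$ be the residue of $u$ modulo 1, so that $\rho(x,y)^2=s(x-y)^2$, and put $f(x)=\int s(x-y)\,\pi(dy)$. The sawtooth $s$ has slope 1 and drops by 1 at each point of $\mathbb Z+\frac12$. Hence
\begin{equation}\label{eq:saw}
f(b)-f(a)=(b-a)-\pi\big((a,b]+\tfrac12\big),\qquad a<b\le a+1 .
\end{equation}
It therefore suffices to show that $f\equiv0$.

The function $s^2$ is Lipschitz, with right derivative $2s$, and is differentiable off $\mathbb Z+\frac12$. By bounded convergence $F$ has right derivative $2f$, and this derivative is two-sided if $\pi$ has no atoms. Being continuous, $F$ is constant on the support of $\pi$. This gives $f\equiv0$ when the support is full.

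Suppose instead that $\pi$ has no atoms. Its support has no isolated points, so $f=F'/2$ vanishes on it. Also $f$ is continuous, by \eqref{eq:saw}. If $f\not\equiv0$, take a component $I=(a,b)$ of $\{f\ne0\}$. Then $b\le a+1$, $f(a)=f(b)=0$ and $\pi(I)=0$. By \eqref{eq:saw}, $f$ has slope 1 on the antipodal arc $I+\frac12$, so it vanishes at most once there. That arc thus contains at most one point of the support, and has mass zero. Now \eqref{eq:saw} gives $0=f(b)-f(a)=b-a$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:torus}]
If $\G_d\to G(n,p)$, then $\bar p_d\to p$, and $\pi$ is uniform by Lemmas \ref{lem:constant} and \ref{lem:circle}. The converse is Theorem \ref{thm:uniform}.
\end{proof}

The next two remarks concern the measures left out of Theorem \ref{thm:torus}. No proof depends on them.

\begin{remark}\label{rem:atoms}
Some hypothesis on $\pi$ is necessary. Let $\pi$ give equal mass to $0,\frac13,\frac23$. The proof of Theorem \ref{thm:uniform} applies unchanged to the group $\{0,\frac13,\frac23\}^d$, whose frequencies are $\{-1,0,1\}^d$. Taking $r_0^2=\mu d$ in \eqref{eq:t}, we get $\G_d\to G(n,\frac12)$, although $\pi$ is not the uniform law on $\T$.
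\end{remark}

\begin{remark}
For any $\pi$ other than a point mass, in either geometry, the condition in Lemma \ref{lem:constant} is also sufficient when $\bar p_d\to p\in(0,1)$. This follows from the argument used for uniform nodes in \cite{friedrich,BD}. Two of the variables $\rho(X_i^1,X_j^1)^2$ have covariance $\Var_\pi F=0$ if they share one node, and are independent if they share none. By the multivariate CLT, the $N$ variables $(\rho(X_i,X_j)^2-\mu d)/\sqrt{\alpha d}$ tend jointly to independent standard normals. Their common threshold tends to $\Phi^{-1}(p)$ because $\bar p_d\to p$, so $\G_d\to G(n,p)$.
\end{remark}

\subsection{Soft RGGs in Both Geometries}

The following result appears in \cite{erba} for the cube and in \cite{BD} for the torus. It needs only the law of large numbers.

\begin{theorem}\label{thm:soft}
Let $\pi$ be arbitrary, let $\varphi$ be continuous, and suppose that $r_0^2/d\to c\in(0,\infty)$. In either geometry the soft RGG converges to $G(n,p)$ with $p=\varphi(\sqrt{\mu/c})$, and its entropy tends to $Nh_2(p)$.
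\end{theorem}

\begin{proof}
For each pair, $\rho(X_i,X_j)^2/d\to\mu$ in probability, so $\varphi_{ij}=\varphi(\rho(X_i,X_j)/r_0)\to p$ in probability. Apply bounded convergence to $\PP(g)=\E\big[\prod_{ij\in g}\varphi_{ij}\prod_{ij\notin g}(1-\varphi_{ij})\big]$.
\end{proof}

\subsection{Hard RGGs in the Cube and the Loss of Entropy}

\begin{theorem}\label{thm:entropy}
Let $n\ge3$, and suppose that either
\begin{enumerate}
\item[(a)] the domain is $[0,1]^d$, and $\pi$ has positive variance and kurtosis $\kappa>1$; or
\item[(b)] the domain is $\T^d$, and $\pi$ is a non-uniform law that has no atoms or has full support.
\end{enumerate}
Then no choice of $r_0(d)$ makes $\G_d$ converge to $G(n,p)$ with $0<p<1$. If $\bar p_d\to p\in(0,1)$, then $\limsup_d H(\G_d)<Nh_2(p)$. Moreover,
\[
\limsup_{d\to\infty}\ \sup_{r_0}H(\G_d)<N .
\]
\end{theorem}

\begin{proof}
In case (a), let $m$ and $\sigma^2$ be the mean and variance of $\pi$. Then
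\[
F(x)=(x-m)^2+\sigma^2,\qquad\text{so}\qquad\Var_\pi F=(\kappa-1)\sigma^4>0 .
\]
In case (b), $\Var_\pi F>0$ by Lemma \ref{lem:circle}. In both cases, Lemma \ref{lem:constant} shows that no subsequence of $\G_d$ converges to $G(n,p)$ with $0<p<1$, whatever the ranges.

By compactness, some subsequential limit $Q$ of $\G_d$ satisfies $H(Q)=\limsup_dH(\G_d)$. If $\bar p_d\to p\in(0,1)$, then $Q$ has edge probabilities $p$ and is not $G(n,p)$, so $H(Q)<Nh_2(p)$. For any ranges we have $Q\ne G(n,\frac12)$, so $H(Q)<N$. The last claim follows on choosing $r_0(d)$ with entropy within $1/d$ of the supremum.
\end{proof}

\section{Conclusion}\label{sec:concl}

For a hard RGG on $n\ge3$ nodes to converge to $G(n,p)$ with $0<p<1$, the chance of connecting to a node must be nearly independent of where that node lies. With i.i.d.\ coordinates, this forces the Fr\'echet function to be constant on the support of $\pi$. On the interval, that rules out kurtosis greater than 1. On the circle, it singles out the uniform law among laws with no atoms or with full support. None of these conclusions requires the limiting ensemble to be identified.

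\medskip\noindent
Lemma \ref{lem:constant} uses only that the squared distance is a sum of bounded terms, one for each coordinate, given by the same function. It therefore applies to other product geometries, where the remaining task is to find the counterpart of Lemma \ref{lem:circle}. Our arguments do not locate the maximum of the limiting entropy on the cube, which is conjectured in \cite{BD} to lie at edge probability $\frac12$.

\end{document}
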